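# Rare populations in mixtures with Markov regime: detection rates, Poisson limits and the cost of marginal likelihoods.

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how rare an additional population may be in a mixture with Markov regime and still be detected. For any number of populations, the answer depends on the zero $\kappa$ of a convex function. When $\kappa<2$, which happens for ordinary Gaussian populations if the new one is persistent enough, the detection rate is $n^{-1/\kappa}$ instead of $n^{-1/2}$. The limit experiment is then Poisson, and we obtain the limit law and the asymptotic power of the likelihood ratio test. Marginal likelihoods of fixed dimension remain at $n^{-1/2}$, and we find the exact exponent reached with windows of length $\beta\log n$. A general inequality shows that no nearby alternative causes a larger polynomial loss.

**Résumé :** Nous déterminons la plus petite fréquence détectable d'une population supplémentaire dans un mélange à régime markovien. Si cette population est assez persistante, la vitesse est $n^{-1/\kappa}$ avec $\kappa<2$, et l'expérience limite est poissonnienne. Nous calculons la puissance du test du rapport de vraisemblance et la perte exacte due aux vraisemblances marginales.

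## 1 Introduction

Let $(Z_t)$ be a stationary Markov chain on $\{1,\dots,k\}$ with invariant law $\pi$ and a transition matrix $Q$ whose entries are positive. Given $(Z_t)$, let the observations $X_t$ be independent, with densities $f_{Z_t}$ with respect to a $\sigma$-finite measure $\nu$ on a Polish space $\mathbb X$. Call $\mathbb P$ their law. We suppose that $f=\sum_i\pi_if_i$ is positive. The number $k$ need not be minimal.

Gassiat [6] estimates the number of populations in such a mixture by means of the marginal likelihood, which ignores the dependence. For independent observations, she also computes the power of the likelihood ratio test (LRT) at distance $n^{-1/2}$ from the null hypothesis, in terms of a shifted Gaussian process. Two questions follow. What is the asymptotic power when the regime is Markov? And how much does the marginal likelihood lose?

The available answers concern regions where the Gaussian picture survives. Kasahara and Shimotsu [11] treat $k$ against $k+1$ populations with transition probabilities bounded away from zero. For two states, a finite alphabet and weak dependence, Abraham, Gassiat and Naulet [1] bound the information in the sample by a multiple of $n$ times that in three consecutive observations. For one population against two, Gassiat and Keribin [7] obtain a limit law on a restricted parameter set and deduce that the unrestricted LRT diverges. Here we describe what happens beyond the Gaussian region, for any number of populations.

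Add $r$ populations with densities $g_1,\dots,g_r$ such that $\int g_j^2/f\,d\nu<\infty$. For $0\le\varepsilon\le1/2$, consider the transition matrix

$$Q_\varepsilon=\begin{pmatrix}(1-\varepsilon)Q&\varepsilon A\\ B&R\end{pmatrix},$$

where the rows of $A$ and of $(B\ R)$ are probability vectors and the spectral radius $\operatorname{spr}(R)$ is less than 1.

A parameter $\gamma$ consists of a transition matrix on $k+r$ states and $k+r$ densities. Let $\mathbb P_\gamma$ be the stationary law of the observations, and $L_n(\gamma)$ the likelihood ratio of $X_1,\dots,X_n$ with respect to $\mathbb P$. Let $\gamma_\varepsilon$ be the parameter made of $Q_\varepsilon$, the $f_i$ and the $g_j$, and write $\mathbb P_\varepsilon$ and $L_n(\varepsilon)$ for short. Thus $\mathbb P_0=\mathbb P$. Contiguity always refers to the laws of $X_1,\dots,X_n$.

Put $D_x=\operatorname{diag}(f_i(x))$ and $G_x=\operatorname{diag}(g_j(x))$. For a word $w=x_1\cdots x_\ell$, define

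$$F_w=D_{x_1}QD_{x_2}\cdots QD_{x_\ell},\qquad N_w=G_{x_1}RG_{x_2}\cdots RG_{x_\ell},$$

$$p(w)=\pi F_w\mathbf 1,\qquad \rho(w)=\frac{\mathbf 1^TN_w\mathbf 1}{p(w)}.$$

The function $p$ is the density of a word under $\mathbb P$. For an interval $I$ of integers, write $\rho_I=\rho(X_I)$, and $\rho_\ell=\rho_{[1,\ell]}$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Since $Q$ is positive,

$$p(uv)\asymp p(u)p(v),\qquad \rho(uv)\le C\rho(u)\rho(v).\tag{1}$$

By subadditivity we may define

$$\psi(s)=\lim_{\ell\to\infty}\frac1\ell\log\mathbb E\rho_\ell^s,\qquad 1\le s\le2,$$

with $\psi=-\infty$ if $r=0$. This function is convex, and $\psi(1)=\log\operatorname{spr}(R)<0$.

In the first inequality every component of the parameter may vary. The distance between densities $g$ and $g'$ is the norm of $(g-g')/f$ in $L^s(fd\nu)$.

**Inequality 1.1** *Let $m=(2k+r)^2$, and let $1<s\le2$ satisfy $\psi(s)<0$. For all $\gamma$ in a neighborhood of $\gamma_0$ and all $n$,*

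$$\mathbb E L_n(\gamma)^s\le\exp\big(Cn\,\mathbb E|L_m(\gamma)-1|^s\big).$$

We shall see that this fails for every $m$ if $\psi(s)>0$. When $\psi(2)<0$, it says that alternatives whose $m$-dimensional marginals are within Pearson distance $O(n^{-1/2})$ of the null are contiguous. Our main concern is the opposite case.

**(A1):** the entries of $A$, $B$ and $R$ are positive, and $\psi(2)>0$.

Under (A1) the second bound in (1) is two-sided. Hence, uniformly in $\ell$ and $s$,

$$\rho(uv)\asymp\rho(u)\rho(v),\qquad \mathbb E\rho_\ell^s\asymp e^{\ell\psi(s)}.\tag{2}$$

So $\psi$ is continuous and has a unique zero $\kappa\in(1,2)$. Let $M_n=\max_{I\subset[1,n]}\rho_I$.

**Inequality 1.2** *Under (A1), for all $n$, $y\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathbb P(M_n>y)\le Cny^{-\kappa},\qquad \mathbb P_\varepsilon(M_n\le y)\le C\exp(-cn\varepsilon y^{1-\kappa}).$$

If $z_n=n^{1/\kappa}\varepsilon_n\to\infty$, the choice $y=z_nn^{1/\kappa}$ gives a test whose two errors tend to 0.

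For example, take $k=r=1$, $f=\mathcal N(0,1)$, $g_1=\mathcal N(d,1)$ and $R=q$. Then $\psi(s)=s\log q+s(s-1)d^2/2$. Assumption (A1) means $q>e^{-d^2/2}$, and $\kappa=1+2d^{-2}\log(1/q)$. For $d=1$ and $q=0.9$ the detection rate is about $n^{-0.83}$.

Both inequalities are proved in section 5. Section 2 gives the detection exponent of the marginal likelihood as a function of its dimension. Section 3 contains the main theorem: the rate $n^{-1/\kappa}$ is exact and the limit experiment is Poisson. There, only $\varepsilon$ is estimated. Section 4 lets all parameters vary and characterizes the detectable alternatives on a finite alphabet. In the critical case $\psi(2)=0$ we only have Inequality 1.1 for $s<2$, and we do not treat $\operatorname{spr}(R)=1$.

The equation $\psi(\kappa)=0$ is the analogue of the one that governs the tails of random recursions in Kesten [12] and Goldie [8]. The same mechanism appears for maximal segmental scores [10] and for singularities of Lyapunov exponents [4]. For independent observations, non-Gaussian limits of likelihood ratios were found by Ingster [9] for sparse mixtures, and by Battey, McCullagh and Xiang [2] when $g_1/f$ has a heavy tail. In our setting $g_j/f$ may be bounded, and the heavy tail is created by the regime.

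## 2 Marginal likelihoods and rare populations.

For a window length $b$, define the marginal log-likelihood ratio

$$\ell_{n,b}(\varepsilon)=\sum_{t=1}^{n-b+1}\log\frac{p_\varepsilon}{p}(X_t,\dots,X_{t+b-1}),$$

where $p_\varepsilon$ is the density of a word under $\mathbb P_\varepsilon$. The case $b=1$ is used in [6], and likelihoods built on blocks go back to Rydén [14]. For $\beta\ge0$, set

$$\tau(\beta)=\min_{\kappa\le s\le2}\frac{1+\beta\psi(s)}{s}.\tag{3}$$

**Theorem 2.1** *Assume (A1). There is an integer $b_0$ with the following property. Let $b=b_n\ge b_0$ satisfy $b_n/\log n\to\beta<\infty$, and let $\varepsilon=n^{-\theta}$ with $\theta>0$.*

*(i) If $\theta>\tau(\beta)$, then $\ell_{n,b}(\varepsilon)\to0$ in probability under both $\mathbb P$ and $\mathbb P_\varepsilon$.*

*(ii) If $\theta<\tau(\beta)$, then $\ell_{n,b}(\varepsilon)$ tends in probability to $-\infty$ under $\mathbb P$ and to $+\infty$ under $\mathbb P_\varepsilon$.*

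We have $\tau(0)=1/2$, so windows of length $o(\log n)$ do not improve the exponent. By convexity, $\tau(\beta)=1/\kappa$ exactly when $\beta\ge1/(\kappa\psi'(\kappa+))$.

**Proof.** Call *excursions* the maximal intervals of $[1,n]$ that the regime spends in the $r$ new states. Write $L_n(\varepsilon)=\sum_{\mathcal I}L_n(\varepsilon,\mathcal I)$, according to the family $\mathcal I$ of excursions.

The invariant law $\pi_\varepsilon$ equals $\pi(1+O(\varepsilon))$ on the old states and is of order $\varepsilon$ on each new state. Removing an excursion $I$ replaces $\varepsilon AN_{X_I}B$ by $(1-\varepsilon)^{|I|+1}QF_{X_I}Q$ in a product of nonnegative matrices. At an end of $[1,n]$, the outer factor is replaced by the initial law or by $\mathbf 1$. Therefore, for $I\in\mathcal I$,

$$L_n(\varepsilon,\emptyset)=(1-\varepsilon)^n(1+O(\varepsilon)),\qquad L_n(\varepsilon,\mathcal I)\asymp\varepsilon(1-\varepsilon)^{-|I|}\rho_I\,L_n(\varepsilon,\mathcal I\setminus\{I\}).\tag{4}$$

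Put $\omega(x)=\min(|x|,x^2)$ and $H_b=\mathbb E(\sqrt{L_b(\varepsilon)}-1)^2\asymp\mathbb E\,\omega(L_b(\varepsilon)-1)$. We claim that

$$H_b=n^{\Theta+o(1)},\qquad \Theta=\min_{\kappa\le s\le2}(\beta\psi(s)-\theta s).\tag{5}$$

Families with two excursions or more contribute $O(b^2\varepsilon^2)$ to $\mathbb EL_b(\varepsilon)$. Hence (2) and (4) give, for $\kappa\le s\le2$,

$$H_b\le Cb^2\varepsilon^2+C\,\mathbb E\Big(\varepsilon\sum_{I\subset[1,b]}\rho_I\Big)^s\le Cb^4\varepsilon^se^{b\psi(s)}.$$

This is the upper bound in (5). Next, $L_b(\varepsilon)\ge1-Cb\varepsilon+c\varepsilon\rho_\ell$ for $\ell\le b$, so that

$$H_b\ge c\,\mathbb E[\omega(\varepsilon\rho_\ell);\rho_\ell\ge Cb]\ge c\,\mathbb E\,\omega(\varepsilon\rho_\ell)-Cb^2\varepsilon^2.\tag{6}$$

Since $\mathbb E\rho_b^2$ grows exponentially, the first bound in (6) gives $H_{b_0}\ge c\varepsilon^2$ for some fixed $b_0$. As $H_b$ increases with $b$, this proves (5) when $\beta=0$.

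Let $\beta>0$. For i.i.d. variables $Y_i\ge0$ with $0<EY_1^2<\infty$, Cramér's theorem [3], applied under the law tilted by $Y_1$, gives Chernoff's formula

$$\lim_{i\to\infty}\frac1i\log E\,\omega(Y_1\cdots Y_i)=\min_{1\le s\le2}\log EY_1^s.$$

Fix $j\ge1$ and $0<\beta'<\beta$, and take a multiple $\ell$ of $j$ with $\ell\sim\beta'\log n$. By (1) and (2), we may replace $\rho_\ell$ by a product of $\ell/j$ independent copies of $\rho_j$, losing a factor at most $C^{\ell/j}$. Chernoff's formula with $Y_1=e^{-\theta j/\beta'}\rho_j$ yields

$$\liminf\frac{\log\mathbb E\,\omega(\varepsilon\rho_\ell)}{\log n}\ge\min_{1\le s\le2}(\beta'\psi(s)-\theta s)-\frac Cj.$$

By the minimax theorem, the supremum over $j$ and $\beta'$ is $\min_{1\le s\le2}(\beta\psi(s)_+-\theta s)=\Theta$. Since $\Theta>-2\theta$, the last term of (6) is negligible, and (5) follows.

Let $\xi_t=\sqrt{p_\varepsilon/p}\,(X_t,\dots,X_{t+b-1})-1$. Under $\mathbb P$ it has mean $-H_b/2$ and second moment $H_b$. The bound $Q\ge c\mathbf 1\pi$ makes correlations between disjoint windows decay geometrically, so $\operatorname{Var}(\sum_t\xi_t)\le CnbH_b$.

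In case (i), $1+\Theta<0$. Then $\sum\xi_t$ and $\sum\xi_t^2$ tend to 0, and so does $\ell_{n,b}=2\sum\log(1+\xi_t)$. In case (ii), $1+\Theta>0$, and $\ell_{n,b}\le2\sum\xi_t\to-\infty$ by Chebyshev's inequality. Since $Q_\varepsilon\ge c\mathbf 1\pi_\varepsilon$ uniformly in $\varepsilon$, the two laws may be exchanged in this argument. ∎

**Remark.** Suppose that $\psi(s)>0$, without assuming (A1). Replacing each entry $x$ of $(B\ R)$ by $(1-\eta)x+\eta/(k+r)$, with $\eta$ small, and taking $A$ positive, we obtain (A1) with $\kappa<s$. For $\varepsilon=n^{-1/s}$ and any fixed $m$, (4) gives $\mathbb E|L_m(\varepsilon)-1|^s=O(1/n)$. Inequality 1.1 would then imply contiguity, which Inequality 1.2 rules out. So the range of $s$ in Inequality 1.1 is optimal, up to its endpoint.

## 3 Asymptotic power of the LRT for a rare population.

Assume (A1) throughout this section. We shall also use the following condition.

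**(A2):** there is no $d>0$ such that
$$\lambda(x)=\log\frac{\operatorname{spr}(G_xR)}{\operatorname{spr}(D_xQ)}$$
belongs to $d\mathbb Z$ for almost all $x$ with $\rho(x)>0$.

It holds for positive continuous densities on a Euclidean space whenever $\lambda$ is not constant.

Given $a>0$, let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $ax^{-\kappa-1}dx$. For $z\ge0$, define

$$\Sigma=\lim_{\eta\to0}\Big(\sum_{x\in\Pi,\,x>\eta}x-\frac{a\eta^{1-\kappa}}{\kappa-1}\Big),\qquad \Lambda(z)=z\Sigma-\sum_{x\in\Pi}\{zx-\log(1+zx)\}.\tag{7}$$

The integral $\int(\sqrt{1+zx}-1)^2x^{-\kappa-1}dx$ is finite. Hence $e^{\Lambda(z)}$ is the likelihood ratio, with respect to $\Pi$, of the Poisson process with intensity $(1+zx)ax^{-\kappa-1}dx$; see [15, §33]. Moreover $Ee^{\Lambda(z)/2}=e^{-cz^\kappa}$, so the strictly concave function $\Lambda$ has a unique maximizer. Let $\hat\varepsilon_n$ maximize $L_n$ on $[0,1/2]$.

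**Theorem 3.1** *Under (A1), $\mathbb P_{\varepsilon_n}$ and $\mathbb P$ are mutually contiguous whenever $\varepsilon_n=O(n^{-1/\kappa})$. If (A2) also holds, there is $a>0$ such that, under $\mathbb P$,*

$$\big(\log L_n(zn^{-1/\kappa})\big)_{z\ge0}\Longrightarrow(\Lambda(z))_{z\ge0}$$

*for the topology of locally uniform convergence. Jointly with this,*

$$\sup_{0\le\varepsilon\le1/2}\log L_n(\varepsilon)\Longrightarrow\max_{z\ge0}\Lambda(z),\qquad n^{1/\kappa}\hat\varepsilon_n\Longrightarrow\operatorname*{argmax}_{z\ge0}\Lambda(z).$$

The proof uses four lemmas. The first two estimate the moments of $\rho_I$. The third reduces the likelihood to a product over almost independent blocks, and the fourth identifies the tail of one factor.

We use Birkhoff's contraction theorem [16, Ch. 3] in the following form. Apply the same $\ell$ factors $D_xQ$, or the same $\ell$ factors $G_xR$, to two nonnegative vectors. If neither image is zero, the images are proportional up to a factor $1+O(e^{-c\ell})$ in each coordinate. This holds for rows and for columns.

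Write $|\cdot|$ for the sum of coordinates. Let $\mathcal Z$ be the compact set of pairs $\zeta=(\zeta',\zeta'')$, where $\zeta'$ is a convex combination of the rows of $Q$ and $\zeta''$ one of the normalized rows of $R$. Put $p_\zeta(w)=|\zeta'F_wQ|$ and, when $\rho(w)>0$,

$$\sigma(\zeta,w)=\log\frac{|\zeta''N_wR|}{|\zeta'F_wQ|},\qquad \zeta w=\Big(\frac{\zeta'F_wQ}{|\zeta'F_wQ|},\frac{\zeta''N_wR}{|\zeta''N_wR|}\Big).$$

Then $p_\zeta\asymp p$ and $e^{\sigma}\asymp\rho$. By positivity, $\zeta w$, $\sigma(\zeta,w)$ and $\log p_\zeta(w)$ are Lipschitz in $\zeta$, uniformly in $w$.

Consider the operator

$$\mathcal L\phi(\zeta)=\int_{\rho>0}\phi(\zeta x)e^{\kappa\sigma(\zeta,x)}p_\zeta(x)\,d\nu(x).$$

By (2), the functions $\mathcal L^\ell1$ are $\asymp1$ and uniformly Lipschitz. A limit point of their Cesàro means is a Lipschitz function $V\asymp1$ with $\mathcal LV=V$. We may therefore define a law $\hat{\mathbb P}_\zeta$ on sequences by giving the initial word $w$ the density

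$$e^{\kappa\sigma(\zeta,w)}p_\zeta(w)\frac{V(\zeta w)}{V(\zeta)}\asymp\rho(w)^\kappa p(w).\tag{8}$$

Under this law, $\zeta_\ell=\zeta X_1\cdots X_\ell$ and $\sigma_\ell=\sigma(\zeta,X_1\cdots X_\ell)$ form a Markov additive process. Set

$$U\phi(\zeta,t)=\sum_{\ell\ge0}\hat{\mathbb E}_\zeta\,\phi(\zeta_\ell,t+\sigma_\ell).$$

Part (ii) below is a renewal theorem of Kesten's type [13]. Its proof adapts the Choquet–Deny argument in [5, Ch. XI].

**Lemma 3.1** *(i) The mean number of visits of $(\sigma_\ell)$ to a unit interval is bounded, uniformly in the interval and in $\zeta$. For $y>0$,*

$$\sum_{\ell\ge1}\mathbb E[\rho_\ell^2;\rho_\ell\le y]\le Cy^{2-\kappa},\qquad \sum_{\ell\ge1}\mathbb E[\rho_\ell;\rho_\ell>y]\le Cy^{1-\kappa}.\tag{9}$$

*For $y\ge1$, the second sum is at least $cy^{1-\kappa}$.*

*(ii) Under (A2), there is a finite measure $\mu$ on $\mathcal Z$ such that $U\phi(\zeta,t)\to\iint\phi(\cdot,u)\,d\mu\,du$ as $t\to-\infty$, for every $\zeta$ and every continuous $\phi$ with compact support.*

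**Proof.** (i) By (2) and (8), $\hat{\mathbb E}_\zeta e^{(1-\kappa)\sigma_\ell}\le Ce^{\ell\psi(1)}$, which is summable. Thus $\sigma_\ell\to\infty$, and $\sum_\ell\hat{\mathbb P}_\zeta(\sigma_\ell\le1)\le C$. The strong Markov property at the first visit to an interval proves the first assertion. Summing over unit intervals and using (8) gives (9).

We also have $\hat{\mathbb E}_\zeta e^{(2-\kappa)\sigma_1}\le C$, so the steps have uniformly exponential tails on both sides. Together with the bound on visits, this shows that the overshoot at the first passage above any positive level exceeds $x$ with probability at most $C\sum_{i\ge0}e^{-c(x+i)}$. With probability at least $1/2$, the walk therefore visits an interval of fixed length just above $\log y+C$. By (8), this gives the lower bound.

(ii) Let $\hat P$ be the transition operator of $(\zeta_\ell,t+\sigma_\ell)$. We first show that a bounded uniformly continuous function $\chi$ with $\hat P\chi=\chi$ is constant.

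Take $(D,G)$, with $G\ne0$, in the support of the law of $(D_{X_1},G_{X_1})/f(X_1)$. Let $\zeta^*$ be the pair of normalized left Perron vectors of $DQ$ and $GR$, and let $\lambda=\log(\operatorname{spr}(GR)/\operatorname{spr}(DQ))$. At each step, a given neighborhood of $(D,G)$ has conditional probability bounded below. Arbitrarily long runs in it therefore occur infinitely often. Almost surely, along a subsequence,

$$\zeta_\ell\to\zeta^*,\qquad \zeta_{\ell+1}\to\zeta^*,\qquad \sigma_{\ell+1}-\sigma_\ell\to\lambda.$$

The martingale $\chi(\zeta_\ell,t+\sigma_\ell)$ converges. So the bounded martingale $\chi(\zeta_\ell,t+\lambda+\sigma_\ell)-\chi(\zeta_\ell,t+\sigma_\ell)$ tends to 0 along this subsequence, and its initial value must be 0. Thus $\lambda$ is a period of $\chi$. By (A2) these periods generate a dense group, and $\chi$ does not depend on $t$. Then $\chi(\zeta_\ell)\to\chi(\zeta^*)$ almost surely, so $\chi$ is constant.

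By (i) and the Lipschitz bounds, $U\phi$ is bounded and uniformly continuous. From any sequence $t_i\to-\infty$, extract one along which $U\phi(\zeta,t_i+t)$ converges locally uniformly for every $\phi$. Since $U\phi=\phi+\hat PU\phi$, each limit is harmonic, hence constant. This constant is a positive translation-invariant functional of $\phi$, so it has the form $\iint\phi\,d\mu\,du$. By (i), the convergence extends to continuous $\phi$ that decay exponentially in $|t|$.

It remains to see that $\mu$ does not depend on the sequence. The identity $U\hat P\phi=U\phi-\phi$ shows that $\mu$ is invariant for $(\zeta_\ell)$. This chain has only one invariant probability, because the Cesàro means of the iterates of a continuous function are equicontinuous and their limit points are constant. Finally, for $\chi_0(t)=\min(1,e^{-t})$ we have $U(\chi_0-\hat P\chi_0)=\chi_0$, which tends to 1 at $-\infty$. This fixes the mass of $\mu$. ∎

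Now put

$$h=\lceil\log^2n\rceil,\qquad b=h^4,\qquad \bar\varepsilon=hn^{-1/\kappa}.$$

Since $\kappa<2$, we have $n\bar\varepsilon^2b^2\to0$. Call an interval $I$ *admissible* if $|I|\le h$ and $[1,n]$ contains $h$ sites on each side of it. With $u$ and $v$ the words on these sites, define

$$W_I=\frac{\pi F_uAN_{X_I}BF_v\mathbf 1}{p(uX_Iv)}\asymp\rho_I.\tag{10}$$

Then $\mathbb EW_I=\pi AR^{|I|-1}B\mathbf 1$, and these numbers sum to $\pi A\mathbf 1=1$ over all lengths. For an interval $J$, let $S(J)$ be the sum of $W_I$ over the admissible $I$ that start in $J$.

**Lemma 3.2** *For $y>0$ and $K\ge0$, summing over intervals $I$ with a given left end,*

$$\sum_I\ \sum_{I':\,I'\cap I\ne\emptyset,\ |I\triangle I'|\ge K}\mathbb E[\rho_I\rho_{I'};\rho_I\le y]\le Ce^{-cK}y^{2-\kappa}.\tag{11}$$

*For all $\varepsilon>0$,*

$$\mathbb E\,\omega(\varepsilon S(J))\le C(|J|\varepsilon^\kappa+|J|^2\varepsilon^2).\tag{12}$$

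**Proof.** Split $I\cup I'$ into $I\cap I'$ and two end pieces, possibly empty. By (1) and (2), up to constants, we may treat the three pieces as independent and factorize $\rho$ over them. Sum over the length of $I\cap I'$ by the first bound in (9). The result is $Cy^{2-\kappa}$ times one factor for each end piece. For a piece of length $j$, this factor is $\mathbb E\rho_j^{\kappa-1}$ if the piece lies in $I$, and $\mathbb E\rho_j$ otherwise. Both are $O(e^{-cj})$, which proves (11).

For (12), use

$$\omega(\varepsilon S(J))\le C\sum_I\varepsilon\rho_I1_{\varepsilon\rho_I>1}+C\sum_{I,I'}\varepsilon^2\rho_I\rho_{I'}1_{\varepsilon\rho_I\le1},$$

where $I$ and $I'$ start in $J$. Apply (9) to the first sum and (11) to intersecting pairs. For disjoint pairs, (1) gives $\mathbb E\rho_I\rho_{I'}\le C\,\mathbb E\rho_I\,\mathbb E\rho_{I'}$. ∎

Cut $[1,n]$ into alternating long and short blocks, of lengths $b$ and $4h$. Let $J_j$ be the long blocks at distance more than $b$ from both ends of $[1,n]$. Their number is equivalent to $n/b$. Put

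$$T_j=n^{-1/\kappa}S(J_j),\qquad \Lambda_n(z)=\sum_j\{\log(1+zT_j)-z\,\mathbb ET_j\}.$$

The $T_j$ depend on stretches of observations that are at least $h$ apart. Their joint law is thus within $O(ne^{-ch})$, in total variation, of that of i.i.d. variables. The same is true for the corresponding short blocks.

**Lemma 3.3** *Under $\mathbb P$, $\ \sup_{\varepsilon\le\bar\varepsilon}|\log L_n(\varepsilon)-\Lambda_n(n^{1/\kappa}\varepsilon)|\to0$ in probability.*

**Proof.** Let $I\in\mathcal I$ be admissible, and suppose that no other excursion meets the $h$ sites on either side of it. Birkhoff's theorem sharpens (4) to

$$L_n(\varepsilon,\mathcal I)=(1+O(e^{-ch}))\,\varepsilon(1-\varepsilon)^{-|I|-1}W_I\,L_n(\varepsilon,\mathcal I\setminus\{I\}).\tag{13}$$

We first compare $L_n(\varepsilon)$ with $\Phi(\varepsilon)=e^{-n\varepsilon}\prod_J(1+\varepsilon S(J))$, where $J$ runs over all blocks.

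For the upper bound, split a family into clusters by cutting at every gap longer than $b$. Call a cluster good if it consists of one admissible interval. Good clusters start in distinct blocks. Remove them by (13), and remove the other excursions by (4). This gives

$$L_n(\varepsilon)\le(1+o(1))\,\Phi(\varepsilon)\exp\Big(Ch\bar\varepsilon^2\sum_JS(J)+\Xi\Big),$$

where $\Xi$ is the sum of $\prod_I C\bar\varepsilon(1-\bar\varepsilon)^{-|I|}\rho_I$ over all possible clusters that are not good. The first term in the exponential has mean $O(nh\bar\varepsilon^2)=o(1)$. By (1) and $\psi(1)<0$,

$$\mathbb E\Xi\le C\bar\varepsilon h+Cne^{-ch}+n\sum_{i\ge2}(C\bar\varepsilon)^ib^{i-1}\to0.$$

For the lower bound, keep only the families of admissible intervals that start in distinct blocks and have gaps at least $h$. Given the observations, make independent choices in the blocks: in $J$, select $I$ with probability $\varepsilon W_I/(1+\varepsilon S(J))$, and otherwise select nothing. By (13), $L_n(\varepsilon)/\Phi(\varepsilon)$ is at least $1-o(1)$ times the probability that the selected intervals have gaps at least $h$.

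If this fails, two adjacent blocks have both selected an interval starting within $2h$ of their common boundary. The probability of failure is thus at most $\sum_{J'}\min(1,\bar\varepsilon S(J'))^2$, where $J'$ runs over $O(n/b)$ intervals of length $4h$. By (12), its mean is at most

$$C\frac nb(h\bar\varepsilon^\kappa+h^2\bar\varepsilon^2)\to0.\tag{14}$$

Hence $\log L_n-\log\Phi\to0$ uniformly on $[0,\bar\varepsilon]$, in probability.

Finally, $\sum_J\mathbb ES(J)=n+O(h)$, and the blocks near the ends contribute $O_{\mathbb P}(b\bar\varepsilon)$. The other short blocks contribute to $\log\Phi$, after centering, at most

$$\bar\varepsilon\Big|\sum_J(S(J)-\mathbb ES(J))\Big|+\bar\varepsilon^2\sum_JS(J)^2$$

in absolute value. For these blocks $\sum_J\mathbb E\,\omega(\bar\varepsilon S(J))\to0$, as in (14). Truncating $\bar\varepsilon S(J)$ at 1 and using approximate independence shows that both terms tend to 0. ∎

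**Lemma 3.4** *Under (A2), $n/b$ times the law of $T_1$ converges vaguely on $(0,\infty)$ to $ax^{-\kappa-1}dx$, for some $a\ge0$.*

**Proof.** Put $\varepsilon=n^{-1/\kappa}$ and $S=S(J_1)$. Let $\varphi(x)=x\phi(x)$, where $\phi$ is Lipschitz with compact support in $(0,\infty)$. Then

$$\mathbb E\varphi(T_1)=\sum_I\mathbb E[\varepsilon W_I\phi(\varepsilon S)].\tag{15}$$

Only the event $\varepsilon\rho_I\le C$ contributes to the term indexed by $I$, and $|\phi(x)|\le Cx$.

Fix a large $K$. The intervals with $|I|\le4K+2$ contribute $O(b^2\varepsilon^2)$, and those with $|I|>h-K$ contribute $O(be^{-ch})$. By (11), those starting within $K$ of an end of $J_1$ contribute $O(\varepsilon^\kappa+b\varepsilon^2)$. For fixed $K$ these terms are $o(b\varepsilon^\kappa)$, and we discard them.

For the remaining $I$, replace $S$ by the sum $S_I$ of the $W_{I'}$ such that each end of $I'$ is within $K$ of the corresponding end of $I$. By the Lipschitz property and (11), the error in (15) is at most $C(be^{-cK}\varepsilon^\kappa+b^2\varepsilon^2)$, with $C$ independent of $K$. The same bound holds for the error made by multiplying $W_I$ and $S_I$ by factors $1+O(e^{-cK})$.

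Write the observations on $I$, extended by $2K$ sites on each side, as $uwv$, where $u$ and $v$ have length $4K+1$. By Birkhoff's theorem, we may compute all the ratios (10) in $S_I$ on this one word, at the price of such factors. Every $I'$ then starts at least $K$ sites before the end of $u$, and stops at least $K$ sites after the beginning of $v$.

The numerator of $W_{I'}$ is a row vector depending on $u$ and the left end of $I'$, times $N_wR$, times a column vector depending on $v$ and the right end of $I'$. By Birkhoff's theorem again, the nonzero row vectors are proportional up to $1+O(e^{-cK})$, and so are the nonzero columns. Summing over both ends, we may therefore take

$$S_I=\Gamma_1(u)\,e^{\sigma(\zeta,w)}\,\Gamma_2(\zeta w,v),\qquad W_I=\Gamma_0(u,v)S_I.$$

Here $0\le\Gamma_0\le1$, and $\zeta=\zeta(u)\in\mathcal Z$ consists of $\pi F_uQ$ and the sum of the row vectors, both normalized. The function $\Gamma_2(\cdot,v)$ is continuous, with values comparable to one another. The functions $\Gamma_1$ and $\sup_\zeta\Gamma_2$ are square integrable, being bounded by $C$ times a sum of values of $\rho$ on subwords of $u$ or $v$. These expressions no longer involve $h$, so we may restore all lengths of $w$ at negligible cost.

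The density of $uwv$ is $p(u)p_\zeta(w)p_{\zeta w}(v)$. Fix $u$ and $v$, and put $\varphi_\kappa(x)=x^{-\kappa}\varphi(x)$. By (8),

$$\varepsilon^{-\kappa}\sum_{\ell\ge0}\int_{\mathbb X^\ell}\varphi(\varepsilon S_I)\,p_\zeta(w)p_{\zeta w}(v)\,d\nu^{\otimes\ell}(w)=V(\zeta)\Gamma_1^\kappa\;U\chi\big(\zeta,\log(\varepsilon\Gamma_1)\big),$$

where

$$\chi(\zeta,t)=\frac{p_\zeta(v)\Gamma_2(\zeta,v)^\kappa}{V(\zeta)}\,\varphi_\kappa(\Gamma_2(\zeta,v)e^t).$$

Both sides are read as 0 if $\Gamma_1$ or $\Gamma_2$ vanishes. By Lemma 3.1(ii), this converges to $\int\varphi(x)x^{-\kappa-1}dx$ times a number that does not depend on $\varphi$. By Lemma 3.1(i), it is bounded by $C\Gamma_1^\kappa p(v)\sup_\zeta\Gamma_2^\kappa$. Integrating against $\Gamma_0(u,v)p(u)$, we obtain $a_K\ge0$, independent of $\varphi$, such that

$$\limsup_n\Big|\frac nb\mathbb E\varphi(T_1)-a_K\int\varphi(x)x^{-\kappa-1}dx\Big|\le C_\varphi e^{-cK}.$$

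Thus $(a_K)$ is a Cauchy sequence, and its limit $a$ has the required property. ∎

**Proof of Theorem 3.1.** For fixed $x>0$ and large $n$, (12) with $\varepsilon=n^{-1/\kappa}/x$ gives

$$\frac nb\mathbb E[T_1^2;T_1\le x]\le Cx^{2-\kappa},\qquad \frac nb\mathbb E[T_1;T_1>x]\le Cx^{1-\kappa}.\tag{16}$$

Every subsequence therefore has a further subsequence along which $n/b$ times the law of $T_1$ converges vaguely to a measure $\mu_0$ with $\int\omega\,d\mu_0<\infty$. On compact subsets of $(0,\infty)$, the points $T_j$ converge to a Poisson process with intensity $\mu_0$. By (16), very small and very large points make a negligible contribution to

$$\sum_j(T_j-\mathbb ET_j)\qquad\text{and}\qquad\sum_j\{zT_j-\log(1+zT_j)\}.$$

So these sums converge jointly to their Poisson counterparts. The second is monotone in $z$ and has a continuous limit. Hence $\Lambda_n$ converges, locally uniformly, to the log-likelihood ratio of the intensities $(1+zx)\mu_0(dx)$ and $\mu_0(dx)$. The limiting ratio is positive and has mean 1. Lemma 3.3 and Le Cam's first lemma give mutual contiguity.

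Under (A2), Lemma 3.4 identifies $\mu_0$. If $a$ were 0, then $L_n(zn^{-1/\kappa})$ would tend to 1 for every $z$. For large $z$ this contradicts Inequality 1.2. So $a>0$.

To handle the supremum, first consider $\bar\varepsilon\le\varepsilon\le1/2$. A relative change of $\varepsilon$ by at most $1/n$ changes $L_n(\varepsilon)$ by a bounded factor. We may thus use a grid of $O(n\log n)$ points. With $y=n^{1/\kappa}\log n$, Inequality 1.2 gives $\mathbb P(M_n>y)\to0$ and

$$\mathbb E\Big[1_{M_n\le y}\sup_{\bar\varepsilon\le\varepsilon\le1/2}L_n(\varepsilon)\Big]\le Cn\log n\,\exp(-c\log^{3-\kappa}n)\to0.$$

Since $L_n(0)=1$, this range may be ignored.

On $[0,\bar\varepsilon]$, use Lemma 3.3. For large $z_1$, the event $\Lambda_n(z_1)<-1$ has limiting probability close to 1. On this event, concavity gives $\Lambda_n<-1$ on $[z_1,\infty)$. The last two assertions now follow from locally uniform convergence and the uniqueness of the maximizer of $\Lambda$. ∎

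**Corollary 3.1** *Assume (A1) and (A2). Under $\mathbb P$, the limit law of the LRT statistic depends on $\kappa$ alone and has an atom of mass $1/\kappa$ at 0. Under $\mathbb P_{z_0n^{-1/\kappa}}$, the statistic converges in law to $\max_{z\ge0}\Lambda(z)$, where $\Lambda$ is still given by (7) and $\Pi$ now has intensity*

$$(1+z_0x)\,ax^{-\kappa-1}dx.$$

**Proof.** A change of $a$ rescales $z$ and leaves the maximum unchanged. The maximum is 0 exactly when $\Lambda'(0+)=\Sigma\le0$. The variable $\Sigma$ is centered, $\kappa$-stable and totally skewed to the right, so this event has probability $1/\kappa$ [18]. The last assertion is Le Cam's third lemma [17]. ∎

The mass $1/\kappa$, in place of the usual $1/2$, is the one found in [2] for independent heavy-tailed mixtures.

## 4 Tests combining marginal frequencies and a scan.

Let $\mathbb X$ be finite, and let $\gamma_n$ be any sequence of parameters converging to $\gamma_0$. By the Perron–Frobenius theorem, the upper left $k\times k$ block of its transition matrix can be written $(1-\varepsilon_n)\Delta_nQ_n\Delta_n^{-1}$, with $Q_n$ stochastic and $\Delta_n$ diagonal and positive.

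Let $\mathbb P_n^0$ be the mixture with regime $Q_n$ and the first $k$ densities of $\gamma_n$. Define $\kappa_n$ as in section 1, from $\mathbb P_n^0$ and the last $r$ states of $\gamma_n$. The constants in (2) are locally uniform in the parameters, so $\kappa_n\to\kappa$. With $m$ as in Inequality 1.1, put

$$\delta_n=\mathbb E(L_m(\gamma_n)-1)^2.$$

**Theorem 4.1** *Assume (A1). If $n(\delta_n+\varepsilon_n^{\kappa_n})$ is bounded, then $\mathbb P_{\gamma_n}$ and $\mathbb P$ are mutually contiguous. If it tends to infinity, there are tests of $\mathbb P$ against $\mathbb P_{\gamma_n}$ whose two errors tend to 0. Each of them uses either the frequency of one word of length $m$ or a statistic of the form $M_n$.*

**Proof.** We first check that the preceding estimates apply to the pair $(\mathbb P_n^0,\mathbb P_{\gamma_n})$. If $\varepsilon_n=0$ the two laws coincide. Otherwise, $\varepsilon_n$ is an average, with weights bounded below, of the probabilities of leaving the old states. These probabilities are thus $O(\varepsilon_n)$, and we may take $\Delta_n=I+O(\varepsilon_n)$.

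Conjugation by $\operatorname{diag}(\Delta_n,I)$ leaves the diagonal matrices of densities unchanged. It puts the transition matrix in the block form of $Q_\varepsilon$, with a bounded matrix $A_n\ge0$ and boundary factors $1+O(\varepsilon_n)$. The means of the $W_I$ now sum to $1+O(\varepsilon_n)$ over all lengths.

Lemma 3.1(i) does not involve $A$. Lemmas 3.2 and 3.3 use only (13), the upper bounds in (4) and (10), and this sum of means, whose error adds $O(n\varepsilon_n^2)$ to the log-likelihood. The proof of Inequality 1.2 uses the old states only through the tail of the waiting time for an excursion, which remains $Ce^{-c\varepsilon_nt}$. All constants are uniform in $n$, since the other matrices converge to positive ones and $\kappa_n\to\kappa\in(1,2)$.

Consequently $\mathbb P_n^0$ and $\mathbb P_{\gamma_n}$ are mutually contiguous if $n\varepsilon_n^{\kappa_n}$ is bounded, by the first paragraph of the proof of Theorem 3.1. They are separated by a scan if $n\varepsilon_n^{\kappa_n}\to\infty$.

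Passing to subsequences, it is enough to consider three cases.

1. *$n\delta_n\to\infty$.* The probability of some word of length $m$ differs under the two laws by much more than $n^{-1/2}$. Its empirical frequency has variance $O(1/n)$ under both, by uniform ergodicity, and so separates them.

2. *$\varepsilon_n\ge n^{-1/2}$.* Build $\rho$ from $\mathbb P$ and the last $r$ states of $\gamma_n$. The corresponding exponent also tends to $\kappa<2$, and Inequality 1.2 separates the two laws.

3. *$n\delta_n$ is bounded and $\varepsilon_n<n^{-1/2}$.* The $m$-dimensional marginals of $\mathbb P_n^0$ and $\mathbb P$ then differ by $O(n^{-1/2})$. Apply Inequality 1.1 with $r=0$ and $s=2$, taking each law in turn as the null. On a finite alphabet, the constant and the neighborhood in its proof are locally uniform in the null. So $\mathbb P_n^0$ and $\mathbb P$ are mutually contiguous, and the conclusions obtained for $\mathbb P_n^0$ hold for $\mathbb P$. ∎

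## 5 Proofs of the two inequalities.

**Inequality 1.1.** Let $Q'$, $\pi'$ and $p'$ be the transition matrix, invariant law and word density of $\gamma$. For a small $\alpha>0$, use the Doeblin splitting

$$Q=\alpha\mathbf 1\pi+(1-\alpha)\tilde Q,\qquad Q'=\alpha\mathbf 1\pi'+(1-\alpha)\tilde Q'.$$

The matrix $\tilde Q$ is stochastic and $\tilde Q\ge(1-C\alpha)Q$. The rows of $\tilde Q'$ sum to 1, although some entries may be negative. Define $\tilde p$ and $\tilde p'$ by putting these matrices in the formulas for $p$ and $p'$. On words of length $\ell$, set

$$d_\ell=\|p'/p-1\|_{L^s(p)},\qquad \tilde d_\ell=\|\tilde p'/\tilde p-1\|_{L^s(\tilde p)}.$$

Both ratios are martingales of mean 1, so both sequences are nondecreasing.

Cut $[1,n]$ into pieces $J$, cutting each bond independently with probability $\alpha$. Expanding the matrix products gives

$$p(x)=E_{\rm cuts}\prod_J\tilde p(x_J),\qquad p'(x)=E_{\rm cuts}\prod_J\tilde p'(x_J).$$

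By Jensen's inequality and the bound $|1+x|^s\le1+sx+2|x|^s$,

$$\mathbb EL_n(\gamma)^s\le E_{\rm cuts}\prod_J(1+2\tilde d_{|J|}^{\,s})\le\exp\Big(2n\sum_{\ell\ge1}(1-\alpha)^{\ell-1}\tilde d_\ell^{\,s}\Big).\tag{17}$$

For the last step, expand the product. Given disjoint intervals are all pieces with probability at most $\prod(1-\alpha)^{|J|-1}$.

For a word $y$ of length $b$, let $\tilde M_y$ be the product of the matrices $D_x\tilde Q$ along $y$, and define $\tilde M'_y$ likewise for $\gamma$. Put $Y_y=(\tilde M'_y\oplus\tilde M_y)/\tilde p(y)$, a matrix of size $2k+r$.

At $\gamma=\gamma_0$, the matrix $\tilde Q'$ is block triangular with diagonal blocks $\tilde Q$ and $R/(1-\alpha)$. Decomposing according to the time of exit from the new states gives

$$\|Y_y\|\le C+C\sum_{w\text{ prefix of }y}(1-\alpha)^{-|w|}\frac{\rho(w)p(w)}{\tilde p(w)}.$$

The term with $|w|=\ell$ has $s$-th moment under $\tilde p$ at most $(1-\alpha)^{-s\ell}(1-C\alpha)^{-\ell}\mathbb E\rho_\ell^s$. Since $\psi(s)<0$, we can fix $\alpha$ so that this decays geometrically. By continuity in $\gamma$, there is a constant $C_0$, independent of $b$, that bounds the $L^s(\tilde p)$ norms of the entries of $Y$ on a neighborhood of $\gamma_0$ depending on $b$.

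These entries span a space of dimension at most $m$. Choose an Auerbach basis $(e_i)$ of it, that is, a basis whose vectors and coordinate functionals all have norm 1. Write $Y_y=\sum_ie_i(y)Y^{(i)}$. The entries of each $Y^{(i)}$ are at most $C_0$ in absolute value. With $v=(\pi',-\pi)$,

$$\frac{(\tilde p'-\tilde p)(y_1\cdots y_j)}{\tilde p(y_1)\cdots\tilde p(y_j)}=\sum_{i_1,\dots,i_j}\big(vY^{(i_1)}\cdots Y^{(i_j)}\mathbf 1\big)\,e_{i_1}(y_1)\cdots e_{i_j}(y_j).$$

The norm of this function in $L^s(\tilde p^{\otimes j})$ lies between the maximum and the sum of the absolute values of its coefficients. Using (1) for $\tilde p$, we see that $\tilde d_{jb}^{\,2}$ is within a factor $C^j$ of the sum of their squares, which is

$$(v\otimes v)\Big(\sum_iY^{(i)}\otimes Y^{(i)}\Big)^j(\mathbf 1\otimes\mathbf 1).$$

The matrix in parentheses has size $m$ and bounded entries. The Cayley–Hamilton theorem therefore gives

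$$\tilde d_{jb}\le C_1^j\,\tilde d_{mb},\qquad j\ge1,\tag{18}$$

with $C_1\ge1$ independent of $b$. Choose $b$ such that $C_1^{s/b}(1-\alpha)<1$. Applying (18) with this $b$, and then with $b=1$, we get $\tilde d_\ell\le C\,C_1^{\ell/b}\tilde d_m$. The series in (17) is thus at most $C\tilde d_m^{\,s}$.

Finally, expanding $\tilde Q'=(Q'-\alpha\mathbf 1\pi')/(1-\alpha)$ gives

$$\tilde p'(w)=(1-\alpha)^{1-|w|}\sum_{w=w_1\cdots w_j}(-\alpha)^{j-1}p'(w_1)\cdots p'(w_j),$$

and the same identity holds for $\tilde p$. On words of length at most $m$, both $p$ and $\tilde p$ are comparable to the product of the $f(x_i)$. Subtracting the two identities and changing one factor at a time gives $\tilde d_m\le Cd_m$. Since $d_m^s=\mathbb E|L_m(\gamma)-1|^s$, the proof is complete. ∎

**Inequality 1.2.** By (9),

$$\mathbb P(M_n>y)\le\frac ny\sum_\ell\mathbb E[\rho_\ell;\rho_\ell>y]\le Cny^{-\kappa}.$$

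Under $\mathbb P_\varepsilon$, the waiting time for the next entrance into the new states has conditional tail at most $Ce^{-c\varepsilon t}$. Let $j=\lfloor c_0n\varepsilon\rfloor$ with $c_0$ small. By the exponential Markov inequality, the first $j$ excursions are completed before time $n$, except with probability $Ce^{-cn\varepsilon}$.

Condition on the past up to the first site of an excursion, and let $i$ be the state at that site. The remaining word $w$ of the excursion has sub-probability density $R_{i\cdot}N_wB\mathbf 1\ge c\rho(w)p(w)$. By Lemma 3.1(i), it satisfies $\rho(w)>y$ with conditional probability at least $cy^{1-\kappa}$. Hence

$$\mathbb P_\varepsilon(M_n\le y)\le Ce^{-cn\varepsilon}+(1-cy^{1-\kappa})^j\le C\exp(-cn\varepsilon y^{1-\kappa}).\qquad∎$$
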